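\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Growing PICPIs: A Short Proof of the\\ Finite-Sample Width Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How finely can a finite sample certify the predictions of a fitted model?
Yang, Huang, Hou, Imbens and Jordan study this question through
Prediction-Interval-Conditional Prediction Intervals (PICPIs), the intervals
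$I$ for which
\[
\E[Y\mid p(X)\in I]\in I .
\]
Their main theorem says that a test run over a grid finds such intervals
around most predictions, with width of order $n^{-1/3}$ plus the prediction
error, up to logarithms. We give a short proof, with a smaller constant, that
consists of one exponential moment bound and one linear recurrence. It shows
that if every enlargement of a bin is rejected, then the enlargements gain
mass geometrically or contain substantial prediction error. Bins of either
kind carry little probability. A variant of the argument needs no regularity
assumption on the predictions and, on fine grids, saves a logarithmic factor.
\end{abstract}

\section{Introduction}

An uncertainty statement is more useful when it refers to a small group of
cases, but it is also harder to verify from data. Suppose that a model $p(X)$
has been fitted to the conditional mean $p^*(X)=\E[Y\mid X]$. Conditioning on
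the whole covariate $X$ rules out informative distribution-free coverage
\citep{lei2014,barber2021}. Calibration \citep{dawid1982} conditions only on
the value of $p(X)$. \citet{yang2026} coarsen this to an interval of values,
and call $I$ a \emph{Prediction-Interval-Conditional Prediction Interval
(PICPI)} when
\begin{equation}\label{eq:picpi}
\E[Y\mid p(X)\in I]\in I .
\end{equation}
The whole range of $Y$ always qualifies, so the issue is width. The main
theorem of \citet[Theorem~3.2]{yang2026} shows that their algorithm places all
but a fraction $\delta_1$ of the predictions in intervals of width
\begin{equation}\label{eq:rate}
c_0\log(1/\delta_1)\left(\Big(\frac{\log(n/\delta)}{\lambda n}\Big)^{1/3}
+\frac{\epsilon}{\delta_1}\right).
\end{equation}
Here $n$ is the calibration sample size, $\delta$ the failure probability,
$\lambda$ a lower bound on the density of $p(X)$, and $\epsilon$ the $L^1$
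error of $p$.

Their proof, the only one we know of, first builds a family of non-overlapping
intervals with well-centered means. This takes a directed graph on bins with
two edge rules, a decomposition into blocks and chains, a truncation, and a
case analysis. A second lemma discards the intervals with large prediction
error, a third bounds the sample counts, and a further concentration step
shows that the remaining intervals are accepted.

The proof given here differs in two ways. First, it builds no partition,
because the theorem allows the covering intervals to overlap. Each bin is
enlarged on both sides until the algorithm accepts it, as in the
region-growing method for graphs \citep{awerbuch1985,leighton1999}. Second, it
never divides by the mass of an interval. A rejection then yields an
inequality that is linear in mass and in prediction error, and these
inequalities can be added over the bins.

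This paper contributes two results.
\begin{enumerate}
\item We prove the width guarantee from first principles
(Theorem~\ref{thm:main}). The proof covers the grid used by \citet{yang2026}
and every finer grid with at most $n$ cells. It lowers their explicit constant
from $56$ to $32$.
\item By enlarging in shrinking steps, we replace $\lambda$ with
$\max\{\lambda,\delta_1\}$ and confine the factor $\log(1/\delta_1)$ to a
discretization term (Theorem~\ref{thm:general}). Weakening the regularity
assumption is one of the problems they leave open.
\end{enumerate}

Section~\ref{sec:setup} recalls the algorithm, including a convention at the
endpoints $0$ and $1$ without which the theorem is false.
Sections~\ref{sec:width} and~\ref{sec:general} state the two results,
Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:conclusions} concludes. The entire proof of the main theorem
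is in Supplementary Material~\ref{app:main} and~\ref{app:lemma}.

\section{Definition, Acceptance Test, and Validity}\label{sec:setup}

Let $Y\in\{0,1\}$ and $p:\mathcal X\to[0,1]$. The calibration sample
$\{(x_i,y_i)\}_{i=1}^n$ consists of i.i.d.\ copies of $(X,Y)$. If $p$ was
trained on a separate sample, we condition on that sample and regard $p$ as
fixed. Write $Z=p(X)$ and $z_i=p(x_i)$. The \emph{mass} and the \emph{error}
of a Borel set $A\subseteq[0,1]$ are
\[
\nu(A)=\PP(Z\in A),\qquad
\eta(A)=\E\big[|p(X)-p^*(X)|\,\one(Z\in A)\big].
\]
Both are measures on $[0,1]$.

\begin{definition}[Acceptance test; \citealp{yang2026}]\label{def:test}
Fix an integer $K\ge1$ and $\delta\in(0,1)$, and put $L=\log(K^2/\delta)$. A
\emph{grid interval} is an interval $I=[a,b]$ with $a<b$ in
$\{0,1/K,\dots,1\}$. Let $N$ be the number of $z_i$ in $I$, and $\bar y$ the
average of their labels. The interval is \emph{accepted} if $N>0$ and
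\begin{equation}\label{eq:test}
a+2\sqrt{L/N}\;\one(a\ne0)\;\le\;\bar y\;\le\;b-2\sqrt{L/N}\;\one(b\ne1),
\end{equation}
and is \emph{rejected} otherwise. The algorithm returns the collection $\I_p$
of accepted intervals.
\end{definition}

In particular, $[0,1]$ is always accepted. Definition~\ref{def:test} is
Algorithm~1 of \citet{yang2026} with the margins at $0$ and $1$ waived. They
describe this variant in their Supplementary Material~A.1, and it is the
version to which their proof of the width guarantee applies. Their main text
prints the test without the two indicators. For that version the guarantee can
fail, although only for predictions near $0$ or $1$; we prove both facts in
Supplementary Material~\ref{app:statement}.

Validity of the accepted intervals is their Theorem~2.2, whose argument we
recall. By \citet{hoeffding1963}, an average of $N$ i.i.d.\ variables in
$[0,1]$ deviates from its mean by $t$ or more in a given direction with
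probability at most $e^{-2Nt^2}$. Apply this with $t=2\sqrt{L/N}$,
conditionally on which $z_i$ lie in $I$. There are $K(K-1)$ pairs consisting
of a grid interval and one of its endpoints in $(0,1)$. Hence some accepted
interval violates Eq.~\eqref{eq:picpi} with probability at most
$K(K-1)e^{-8L}\le\delta/K$. The width bounds below fail with probability at
most $\delta-\delta/K$, so validity and width hold together with probability
at least $1-\delta$.

\section{Width of PICPIs}\label{sec:width}

The guarantee assumes that no part of $[0,1]$ is starved of predictions.

\begin{definition}[$\lambda$-regularity]
The prediction $Z$ is \emph{$\lambda$-regular} if $\nu$ dominates $\lambda$
times Lebesgue measure on $[0,1]$.
\end{definition}

\begin{theorem}[Finite-sample width guarantee; \citealp{yang2026}]
\label{thm:main}
Let $\delta,\delta_1\in(0,1)$. Suppose that $p(X)$ is $\lambda$-regular with
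$\lambda>0$ and that $\E|p(X)-p^*(X)|\le\epsilon$. Put
\[
\epsilon_1=2\Big(\frac{2\log(3n/\delta)}{\lambda n}\Big)^{1/3}
+\frac{4\epsilon}{\delta_1},
\qquad
C=32\,\epsilon_1\log(6/\delta_1),
\]
and let $K$ be any integer with $1/(8\epsilon_1)\le K\le n$. Then, with
probability at least $1-\delta$ over the calibration sample,
\begin{equation}\label{eq:coverage}
\PP_X\Big(p(X)\in[a,b]\text{ for some }[a,b]\in\I_p\text{ with }b-a\le C\Big)
\ge1-\delta_1 .
\end{equation}
\end{theorem}

\begin{proofsketch}
Cut $[0,1]$ into bins of length $h\asymp\epsilon_1$. Enlarge each bin $R$
times, by $h$ on both sides each time, and keep the bins whose enlargements
are all rejected. Let $u_k$ be the sum of the masses of their $k$-th
enlargements. Lemma~\ref{lem:reject} gives
$u_{k-1}\le u_k/4+2^{k+1}\epsilon/h$, and counting overlaps gives
$u_R\le2^{R+1}$. The uncovered mass is therefore at most
$u_0\le2^{1-R}+8\epsilon/h$. Supplementary Material~\ref{app:main} has the
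details.
\end{proofsketch}

\citet{yang2026} fix the grid inside their proof, at
$K=\max\{1,\lfloor1/(4\epsilon_1)\rfloor\}$, and arrive at the width
$56\,\epsilon_1\log(6/\delta_1)$, which their statement abbreviates as
Eq.~\eqref{eq:rate}. That $K$ is allowed in Theorem~\ref{thm:main}, because
$\max\{1,\lfloor t\rfloor\}\ge t/2$ and $\epsilon_1\ge n^{-1/3}$. Thus
Theorem~\ref{thm:main} contains their result. Their lower bound on $n$ is not
needed.

\subsection{Supporting lemma}

The sample enters the proof only through the following lemma. It says that an
interval is rejected only when its mass sits close to an endpoint, relative to
the prediction error and the sampling noise. It holds for every distribution.

\begin{lemma}[Rejection inequality]\label{lem:reject}
With probability at least $1-\delta+\delta/K$, every rejected grid interval
$I$ has an endpoint $c\in(0,1)$ such that
\begin{equation}\label{eq:reject}
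\E\big[|Z-c|\,\one(Z\in I)\big]\;\le\;\eta(I)+4\sqrt{L\,\nu(I)/n}.
\end{equation}
\end{lemma}

\begin{proofsketch}
For any $s>0$ we have $2\sqrt{LN}\le sN+L/s$. With this bound on the margin,
failure at an endpoint becomes a tail event for a single i.i.d.\ sum, so the
count $N$ needs no separate control. The computation is in Supplementary
Material~\ref{app:lemma}.
\end{proofsketch}

\begin{remark}[Regression and atoms]
The proofs use only $Y\in[0,1]$, so they cover bounded regression after
rescaling. They also allow $\nu$ to have atoms, including atoms at grid
points.
\end{remark}

\section{Width of PICPIs without Regularity}\label{sec:general}

Theorem~\ref{thm:main} bounds the square root in Eq.~\eqref{eq:reject} by a
linear function. If the square root is kept, heavier intervals can be enlarged
by smaller steps, and the total enlargement stays bounded. This gives a
sharper statement, in which $\lambda=0$ is allowed and imposes no condition.

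\begin{theorem}[Width guarantee for arbitrary predictions]\label{thm:general}
Let $K\ge1$ and $\delta\in(0,1)$. Suppose that $p(X)$ is $\lambda$-regular
with $\lambda\ge0$ and that $\E|p(X)-p^*(X)|\le\epsilon$. With probability at
least $1-\delta$, Eq.~\eqref{eq:coverage} holds simultaneously for all
$\delta_1\in(0,1)$ with
\begin{equation}\label{eq:general}
C=66\Big(\frac{\log(K^2/\delta)}{n\max\{\lambda,\delta_1\}}\Big)^{1/3}
+\frac{168\,\epsilon}{\delta_1}+\frac{12\log(6/\delta_1)}{K}.
\end{equation}
\end{theorem}

\begin{proofsketch}
Let the $k$-th step be $2^{-k}h$, rounded up to the grid. If $u_0>\delta_1$,
then Lemma~\ref{lem:reject} and the Cauchy--Schwarz inequality force
$u_k\ge4^ku_0$, which contradicts bounded overlap. See Supplementary
Material~\ref{app:general}.
\end{proofsketch}

The choice $K=n$ requires no knowledge of $\lambda$, $\epsilon$ or $\delta_1$.
It makes the last term of Eq.~\eqref{eq:general} negligible whenever
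$\log(1/\delta_1)=o(n^{2/3})$.

\section{Related Work}\label{sec:related}

\paragraph{PICPIs.}
The definition, the algorithm and the width guarantee are due to
\citet{yang2026}. Two observations from the proof of their Lemma~3.4 survive
in ours. Mass in a neighboring bin pulls a conditional mean away from an
endpoint, and geometric change of the bin masses accounts for the factor
$\log(1/\delta_1)$. That lemma also produces non-overlapping intervals, which
their width theorem does not assert. We neither use nor reprove it.

\paragraph{Calibration.}
\citet{gupta2020} give distribution-free confidence intervals for the mean
outcome in each bin of a partition. \citet{dimitriadis2023} combine bounds
over all intervals of predictions into a confidence band for an isotonic
calibration curve. Their band has width of order $(\log n/n)^{1/3}$ for
Lipschitz curves, under a condition similar to $\lambda$-regularity.
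\citet{gavrilopoulos2026} construct intervals that contain a calibrated
prediction. In these works the reported interval need not be the conditioning
set, as it must be in Eq.~\eqref{eq:picpi}.

\paragraph{Growth arguments and concentration.}
Enlarging a ball until its mass stops multiplying is the region-growing device
of \citet{awerbuch1985} and \citet{leighton1999}. The geometrically shrinking
steps and superlinear recurrence behind Theorem~\ref{thm:general} follow the
pattern of the iteration of \citet{degiorgi1957}. The moment computation in
Lemma~\ref{lem:reject} is the standard one behind Bernstein's inequality
\citep[Chapter~2]{boucheron2013}. Our contribution is to apply these devices
to the rejection inequality.

\section{Conclusions}\label{sec:conclusions}

The width guarantee for PICPIs follows from recording what each rejection
implies and summing over growing intervals. The same inequality shows that,
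for fixed $\delta_1$, the rate $n^{-1/3}$ does not depend on regularity of the
predictions. We have not addressed whether Eq.~\eqref{eq:general} can be
attained by pairwise disjoint intervals, which is the form needed by the
inference procedures of \citet{yang2026}.

\clearpage
\appendix
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Work on the event of Lemma~\ref{lem:reject}. Since $1/K\le8\epsilon_1$, some
multiple $h$ of $1/K$ lies in $[4\epsilon_1,8\epsilon_1]$. Since $K\le n$, we
have $L\le2\log(3n/\delta)$, so $h\ge4\epsilon_1$ gives
\begin{equation}\label{eq:h}
h^3\ge\frac{256L}{\lambda n},\qquad h\ge\frac{16\epsilon}{\delta_1}.
\end{equation}
Put $R=\lceil\log_2(4/\delta_1)\rceil$. Then
$2R+1\le7+2\log_2(1/\delta_1)\le4\log(6/\delta_1)$, so $(2R+1)h\le C$. We may
assume $h\le1$, since otherwise the accepted interval $[0,1]$ suffices.

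\medskip\noindent\textbf{Step 1: Grow the bins.}
For $1\le j\le\lceil1/h\rceil$ and $0\le k\le R$, let
\[
I_{j,k}=\big[(j-1-k)h,\;(j+k)h\big]\cap[0,1].
\]
These are grid intervals of length at most $C$, and of length at least $h$
when $k\ge1$. Let $B$ be the set of $j$ for which $I_{j,1},\dots,I_{j,R}$ are
all rejected, and put
\[
u_k=\sum_{j\in B}\nu(I_{j,k}).
\]
The bins $I_{j,0}$ cover $[0,1]$, and each bin with $j\notin B$ lies in an
accepted $I_{j,k}$. It therefore suffices to show $u_0\le\delta_1$. For fixed
$k$, a point belongs to at most $2k+2\le2^{k+1}$ of the $I_{j,k}$, so
\begin{equation}\label{eq:overlap}
u_k\le2^{k+1},\qquad \sum_{j\in B}\eta(I_{j,k})\le2^{k+1}\epsilon .
\end{equation}

\medskip\noindent\textbf{Step 2: Add up the rejections.}
Let $j\in B$ and $1\le k\le R$. Any endpoint of $I_{j,k}$ in $(0,1)$ is at
distance at least $h$ from $I_{j,k-1}$. Hence Lemma~\ref{lem:reject} gives
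\[
h\,\nu(I_{j,k-1})
\;\le\;\eta(I_{j,k})+4\sqrt{L\,\nu(I_{j,k})/n}
\;\le\;\eta(I_{j,k})+\frac h4\,\nu(I_{j,k}),
\]
where the second inequality uses $\nu(I_{j,k})\ge\lambda h\ge256L/(nh^2)$.
Summing over $j\in B$ and using Eq.~\eqref{eq:overlap},
\[
u_{k-1}\le\frac{u_k}{4}+\frac{2^{k+1}\epsilon}{h}.
\]
Iterating this for $k=1,\dots,R$ yields
\[
u_0\;\le\;4^{-R}u_R+\frac{\epsilon}{h}\sum_{k=1}^R4^{1-k}\,2^{k+1}
\;\le\;2^{1-R}+\frac{8\epsilon}{h}\;\le\;\delta_1,
\]
by Eq.~\eqref{eq:overlap}, the choice of $R$, and Eq.~\eqref{eq:h}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reject}}\label{app:lemma}

\begin{proof}
Say that a grid interval $I=[a,b]$ \emph{fails at $a$} if $a>0$ and
$\sum_{i:z_i\in I}(y_i-a)\le2\sqrt{LN}$. Say that it \emph{fails at $b$} if
$b<1$ and $\sum_{i:z_i\in I}(b-y_i)\le2\sqrt{LN}$. Every rejected interval
fails at some endpoint. For $N>0$ this follows from Eq.~\eqref{eq:test} and
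$\bar y\in[0,1]$. For $N=0$ both sums vanish and $I\ne[0,1]$.

There are $K(K-1)$ pairs $(I,c)$ with $c\in(0,1)$ an endpoint of $I$. Whether
a pair satisfies Eq.~\eqref{eq:reject} does not depend on the sample. By a
union bound, it suffices to show that if $(I,c)$ violates
Eq.~\eqref{eq:reject}, then $I$ fails at $c$ with probability at most
$e^{-L}=\delta/K^2$. By the symmetry $(Y,Z)\mapsto(1-Y,1-Z)$, we may take
$c=a$.

A violation forces $\nu(I)>0$. Put $s=\sqrt{L/(n\nu(I))}$. Since
$\E[Y\mid X]=p^*(X)$,
\[
\E\big[(Y-a)\one(Z\in I)\big]
\;\ge\;\E\big[(Z-a)\one(Z\in I)\big]-\eta(I)\;>\;4s\,\nu(I).
\]
The left side is at most $(1-a)\nu(I)$, so $a+s<1$. Thus
$W=s\,(a+s-Y)\one(Z\in I)$ satisfies
\[
|W|\le s\le1,\qquad
\E W\le-3s^2\nu(I)=-\frac{3L}{n},\qquad
\E W^2\le s^2\nu(I)=\frac Ln .
\]
As $e^t\le1+t+t^2$ for $|t|\le1$, we get $\E e^W\le1-2L/n\le e^{-2L/n}$.

Let $W_i$ be the value of $W$ at $(x_i,y_i)$. If $I$ fails at $a$, then
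\[
\sum_{i=1}^nW_i\;\ge\;s^2N-2s\sqrt{LN}
\;=\;\big(s\sqrt N-\sqrt L\big)^2-L\;\ge\;-L .
\]
By Markov's inequality, this has probability at most
$e^{L}(\E e^W)^n\le e^{-L}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Work on the event of Lemma~\ref{lem:reject}, which does not involve
$\delta_1$. Put $\kappa=\max\{\lambda,\delta_1\}$ and
$R=\lceil\log_4(7/\delta_1)\rceil$. Let $h$ be the least multiple of $1/K$
with
\[
h\ge11\Big(\frac{L}{\kappa n}\Big)^{1/3}+\frac{28\epsilon}{\delta_1}+\frac RK .
\]
Since $R+1\le2\log(6/\delta_1)$, we have $6h\le C$. As before, we may assume
$h\le1$.

\medskip\noindent\textbf{Step 1: Grow the bins in shrinking steps.}
Set $r_0=h$ and $r_k=r_{k-1}+\lceil2^{-k}hK\rceil/K$, so that
$r_R\le2h+R/K\le3h$. For $1\le j\le\lfloor1/h\rfloor$ and $0\le k\le R$, let
\[
I_{j,k}=[jh-r_k,\;jh+r_k]\cap[0,1].
\]
These are grid intervals with lengths between $h$ and $6h$, and the $I_{j,0}$
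cover $[0,1]$. For fixed $k$, a point belongs to at most $7$ of them. Let $B$
be the set of $j$ for which $I_{j,1},\dots,I_{j,R}$ are all rejected, and put
$u_k=\sum_{j\in B}\nu(I_{j,k})\le7$. Again it suffices to show
$u_0\le\delta_1$.

\medskip\noindent\textbf{Step 2: Add up the rejections.}
Suppose that $u_0>\delta_1$. Regularity gives $u_0\ge\lambda h|B|$, and
$h|B|\le1$ gives $u_0\ge\delta_1h|B|$. Hence $|B|\le u_0/(\kappa h)$.

For $1\le k\le R$, any endpoint of $I_{j,k}$ in $(0,1)$ is at distance at
least $2^{-k}h$ from $I_{j,k-1}$. Sum Eq.~\eqref{eq:reject} over $j\in B$ and
apply the Cauchy--Schwarz inequality to obtain
\[
2^{-k}h\,u_{k-1}\;\le\;7\epsilon+4\sqrt{L|B|u_k/n}
\;\le\;\frac h4\,u_0+\frac h8\sqrt{u_0u_k}.
\]
The last step uses $28\epsilon\le h\delta_1\le hu_0$ and
$L/(\kappa n)\le h^3/1024$. If $u_{k-1}\ge4^{k-1}u_0$, it follows that
$\sqrt{u_k/u_0}\ge2^{k+1}-2\ge2^k$. By induction,
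$u_R\ge4^Ru_0>4^R\delta_1\ge7$, a contradiction.
\end{proof}

\section{Omitted Details on the Statement of the Theorem}\label{app:statement}

Nothing in this section is used in the proofs above.

\paragraph{The margins at 0 and 1.}
Call Eq.~\eqref{eq:test} without its two indicators the \emph{strict} test.
Step~1 in Supplementary Material~A.2 of \citet{yang2026} provides a margin
only at endpoints other than $0$ and $1$, so their argument concerns
Eq.~\eqref{eq:test}. (The display of the relaxed test in their Supplementary
Material~A.1 has $\one\{a=0\}$ and $\one\{b=1\}$ where the complements are
meant.)

For the strict test the guarantee is false, whatever $K$ is chosen. Let $X$
equal $0$ with probability $1/2$ and be uniform on $[0,1]$ otherwise. Take
$p(x)=p^*(x)=x$, $\lambda=1/2$, $\epsilon=1/n$ and $\delta=\delta_1=1/4$. The
claimed width is then $w=O((\log n/n)^{1/3})$. Coverage $3/4$ requires the
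strict test to accept some $[0,b]$ with $b\le w$, and hence
\[
\sum_{i=1}^ny_i\one(x_i\le w)\;\ge\;2\sqrt{LN}\;\ge\;2\sqrt{\#\{i:x_i=0\}},
\]
because $L\ge\log4>1$. The right side is at least $\sqrt n$ with probability
tending to one. The left side has mean $nw^2/4=o(\sqrt n)$. By Markov's
inequality, the claimed coverage holds with probability tending to zero.

The failure is confined to the two ends of $[0,1]$. An interval of length at
most $C$ that contains a point of $(C,1-C)$ has both endpoints in $(0,1)$, and
on such intervals the two tests agree. So Theorems~\ref{thm:main}
and~\ref{thm:general} hold for the strict test once the right side of
Eq.~\eqref{eq:coverage} is replaced by $\PP(C<p(X)<1-C)-\delta_1$.

\paragraph{The constants inside the logarithms.}
For $n\ge2$ and $\delta_1\le1/2$, we have $\log(3n/\delta)\le3\log(n/\delta)$
and $\log(6/\delta_1)\le4\log(1/\delta_1)$. Theorem~\ref{thm:main} then gives
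Eq.~\eqref{eq:rate} with $c_0=512$. For the remaining parameter values,
Eq.~\eqref{eq:rate} has to be read with the constants $3$ and $6$ inside the
logarithms, as in Step~3 of the original proof. Without them it tends to zero
as $\delta_1\to1$, and also as $\delta\to1$ and $\epsilon\to0$ when $n=1$,
whereas every grid interval has length at least $1/K\ge1/n$.

\end{document}
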